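\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bJ{\mathbb{J}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\bu{\mathbf{u}}
\def\bx{\mathbf{x}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Memoryless optimal feedback for stochastic Volterra equations\\ with completely monotone kernels and localized actuators}
\author{Claude}
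\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a controlled stochastic reaction--diffusion equation on $\R^d$ in which the time derivative is replaced by a Volterra operator. The kernel is completely monotone and satisfies a growth and a regularity condition; fractional derivatives of order $\alpha\in(1/2,1)$ are included. The reaction is Lipschitz. Noise and control act through finitely many compactly supported actuators which have sharp edges and enclose no cavity. We prove that, given the initial history, the profile of the solution at a single time determines the whole preceding trajectory. If $d\ge2$, the profile on any half-space is enough. Hence the uncontrolled solution is a Markov process without any enlargement of the state space. For bounded continuous data and compact action sets, the discounted control problem has an optimal feedback which depends only on time and on the present profile. For systems started from rest the feedback is stationary. The main tool is a backward uniqueness theorem in a half-space for equations with memory, zero history and a bounded time-dependent potential. An example shows that the Markov property can fail for smooth actuators.
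\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The object of this paper is the reaction--diffusion equation with memory
\begin{align}\label{eq:Volterra}
\begin{cases}
\frac{\dd}{\dd t}\int_{-\infty}^t a(t-s)u(s)\,\dd s=\Delta u(t)+f(u(t))\\
\qquad\qquad\qquad\qquad+g\,[\,r(u(t),\gamma(t))+\dot W(t)\,],\qquad t>0,\\
u(t)=u_0(t),\qquad t<0,
\end{cases}
\end{align}
posed in $H=L^2(\R^d)$. The kernel $a$ is completely monotone and singular at the origin; the choice $a(t)=t^{-\alpha}/\Gamma(1-\alpha)$ gives the fractional derivative of order $\alpha$. The reaction $f$ is a Lipschitz superposition operator, $W$ is an $m$-dimensional Wiener process, and $gc=\sum_jc_jg_j$. The functions $g_j$, called the actuators, have compact support. The control $\gamma$ takes values in a compact set $\cU$ and is chosen so as to minimize
\begin{align}\label{eq:cost}
\bJ(u_0,\gamma)=\bE\int_0^\infty e^{-\lambda t}\ell(u(t),\gamma(t))\,\dd t,\qquad\lambda>0.
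\end{align}
Both $r$ and $\ell$ are bounded and continuous.

The usual treatment of such problems begins by enlarging the state. Following Desch and Miller \cite{DM} and Bonaccorsi and Desch \cite{BD}, one replaces $u(t)$ by the family
\begin{align}\label{eq:lift}
\bx(t,\kappa)=\int_{-\infty}^te^{-\kappa(t-s)}u(s)\,\dd s,
\end{align}
which contains one element of $H$ for each relaxation rate $\kappa$ of the kernel. Optimal feedbacks in terms of $\bx(t)$ were studied in \cite{BCM,CM} on a finite horizon, and by Mastrogiacomo \cite{M}, whose paper is our starting point, for the cost \eqref{eq:cost}. Recent work on dynamic programming \cite{BdF} and on long-time behaviour \cite{BBCF} also rests on Markovian lifts. A controller that uses such a feedback has to keep a record of the past. There is good reason to expect this to be unavoidable. Friesen, Gerhold and Wiedermann \cite{FGW} proved that, for a broad class of kernels, stochastic Volterra equations in finite dimension with nondegenerate noise are not Markov.

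Our main result is that for \eqref{eq:Volterra} the enlargement can be dispensed with. We assume the condition $\alpha(a)>1/2$ of \cite{M}, and a regularity condition which follows from it when $a$ is regularly varying at the origin. The exponential decay of $a$ required in \cite{M} is not needed. The actuators must have sharp edges and must not enclose a cavity. The model case is $d\ge2$, with $g_1,\dots,g_m$ the indicator functions of disjoint closed balls. In that case let $\cO$ be any half-space, however far from the balls. We prove the following.
\begin{enumerate}
\item Given $u_0$ and $T>0$, the single profile $u(T)|_\cO$ determines the path $W+\int_0^\cdot r\,\dd s$ on $[0,T]$. It therefore determines the trajectory of $u$ and the lifted state \eqref{eq:lift}. No smallness of $f$ or $T$ is required (Theorem \ref{thm:inj}).
\item The uncontrolled solution $u$ is itself a Markov process. If $f(0)=0$, it is time homogeneous on the set of profiles that can be reached from rest (Theorem \ref{thm:markov}).
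\item There is a Borel feedback $\gamma(t)=\Gamma^*(t,u(t)|_\cO)$ which is optimal among all nonanticipating controls. If $f(0)=0$, one stationary feedback
\[
\gamma(t)=\Gamma^*(u(t)|_\cO)
\]
is optimal from every reachable state. If moreover $\cU$ is a convex subset of a Euclidean space and $r$ is Lipschitz, the optimal cost is approached by Lipschitz functions of finitely many present measurements in $\cO$ (Theorem \ref{thm:control}).
\end{enumerate}
Some condition on the actuators is necessary. With two smooth actuators the Markov property can fail even when $f=0$ (Proposition \ref{prop:counter}).

The difficulty lies in the first statement. Away from the actuators, the difference $v$ of two solutions with the same history satisfies
\begin{align}\label{eq:ineq-intro}
\Big|\frac{\partial}{\partial t}\int_0^ta(t-s)v(s)\,\dd s-\Delta v(t)\Big|\le L|v(t)|.
\end{align}
The potential implicit in \eqref{eq:ineq-intro} depends on time and is merely bounded. We show that if $v(T)$ vanishes on a half-space, then $v$ vanishes there at all earlier times (Theorem \ref{thm:bu}). For the heat operator this is contained in the theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ESS}, which needs no initial condition. Their proof uses weights that increase with time, and the memory term does not allow such weights. The literature on backward problems for fractional diffusion, for instance \cite{SY,CMY,WYZ}, treats a different question: the recovery of an initial datum in a bounded domain, by spectral expansions and perturbation arguments. Time-dependent sources are recovered in \cite{KSXY} for linear equations, from observations over a time interval. We know of no earlier half-space theorem for \eqref{eq:ineq-intro}.

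Our proof uses only the weights $e^{kx_1}$. Linear weights were used for uniqueness from two times by Kenig, Ponce and Vega \cite{KPV}. The idea of choosing $k$ so that the weighted solution concentrates is due to Wolff \cite{Wo}. The new ingredient is an interpolation inequality for the memory operator with a terminal condition, uniform in a complex spectral parameter (Corollary \ref{cor:interp}). It rules out the concentration that the condition $\alpha(a)>1/2$ would produce. To pass from the half-space to the actuators we need unique continuation with zero history. For fractional derivatives this is due to Lin and Nakamura \cite{LN1,LN2}, and we give a short proof for our kernels. The control problem is then handled by backward stochastic differential equations, as in \cite{FT,HT,M}.

Section \ref{sec:not} contains the assumptions. Section \ref{sec:anal} collects properties of the memory operator, and Section \ref{sec:state} solves the state equation path by path. Backward uniqueness and unique continuation are proved in Sections \ref{sec:bu} and \ref{sec:uc}. They are combined in Section \ref{sec:markov} to obtain the Markov property. Sections \ref{sec:bsde} and \ref{sec:control} deal with the control problem.

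\section{Notations and main assumptions}\label{sec:not}

We write $H^j$ for the Sobolev space $H^j(\R^d)$, and $\|\cdot\|$ for the $L^2$ norm with respect to all the variables on which a function depends. Spaces are complexified when needed. A hat denotes the Laplace transform in $t$, a tilde the Fourier transform in $x$, and $*$ the convolution on $(0,t)$. The letters $c,C$ stand for positive constants. We set
\[
\phi(s)=s\,\hat a(s),\qquad \re s>0 .
\]

\begin{hypothesis}\label{hp:a}
The kernel $a$ is completely monotone and locally integrable, and $a(0+)=\infty$. Moreover:
\begin{enumerate}
\item $\alpha(a):=\sup\big\{\rho:\ \int_1^\infty s^{\rho-1}\phi(s)^{-1}\dd s<\infty\big\}>1/2$;
\item there is $c_0>0$ such that $s\phi'(s)\ge c_0\phi(s)$ for all $s\ge1$.
\end{enumerate}
\end{hypothesis}

Suppose that $a$ is regularly varying at $0$ with index $-\alpha$, where $\alpha>1/2$. Then $\alpha(a)=\alpha$ and $s\phi'(s)/\phi(s)\to\alpha$ as $s\to\infty$, by Karamata's theorem and the monotone density theorem. So fractional, tempered and multi-term derivatives of leading order $\alpha\in(1/2,1)$ are covered.

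\begin{hypothesis}\label{hp:f}
We have $f(u)(x)=f(x,u(x))$, where $f:\R^d\times\R\to\R$ is measurable and $L$-Lipschitz in the second variable, and $f(0)=f(\cdot,0)\in H$. The history $u_0$ belongs to $L^1(-\infty,0;H)\cap L^\infty(-\infty,0;H)$.
\end{hypothesis}

\begin{hypothesis}\label{hp:g}
A compact set $K$ and an open set $\cO$ in $\R^d$ are given, such that:
\begin{enumerate}
\item $g_j=\mathbf 1_Kh_j$ with $h_j\in H^2$, and $gc\notin H^1$ for every $c\in\R^m\setminus\{0\}$;
\item every connected component of $\R^d\setminus K$ contains an open half-space which is contained in $\cO$.
\end{enumerate}
\end{hypothesis}

Condition 1 is what we mean by sharp edges. For $d\ge2$, condition 2 says that $\R^d\setminus K$ is connected and that $\cO$ contains a half-space. For $d=1$ it says that $K$ is an interval and that $\cO$ contains $\{|x|>R\}$ for some $R$.

\begin{hypothesis}\label{hp:l}
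$\cU$ is a compact metric space. The maps $r:H\times\cU\to\R^m$ and $\ell:H\times\cU\to\R$ are bounded and continuous.
\end{hypothesis}

Hypothesis \ref{hp:a} is in force throughout. We fix exponents
\[
\tfrac12<\rho<\alpha(a),\qquad 1-\rho<\beta'<\beta<\tfrac12 .
\]
An \emph{input} is a locally $\beta$-H\"older path $y:[0,\infty)\to\R^m$ with $y(0)=0$. Let $B_n$ be the set of inputs which are constant after time $n$ and have H\"older seminorm $[y]_\beta\le n$. It is compact in the uniform norm.

A function $v$ defined for $0<t<T$ is extended by zero to negative times, and we put
\[
\Phi v=\partial_t(a*v),\qquad \cP v=\Phi v-\Delta v .
\]
Derivatives are taken in the sense of distributions for $t\in(-\infty,T)$. Thus $\cP v=G$ means $a*v=1*(\Delta v+G)$, and it includes the condition that $v$ has zero history. The history $u_0$ enters \eqref{eq:Volterra} through the forcing
\[
F_0(t)=-\int_{-\infty}^0a'(t-s)u_0(s)\,\dd s,\qquad t>0,
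\]
which is continuous and satisfies $\|F_0(t)\|\le Ca(t)$.

\begin{defn}\label{def:sol}
A solution with history $u_0$ and input $y$ is a function $u\in C((0,\infty);H)$, bounded on bounded intervals, such that
\begin{align}\label{eq:state}
\cP u=F_0+f(u)+g\dot y .
\end{align}
\end{defn}

Equation \eqref{eq:Volterra} corresponds to the input $y(t)=W(t)+\int_0^tr(u(s),\gamma(s))\,\dd s$. Integrating \eqref{eq:state} in time gives the identity that defines weak solutions in \cite{M}.

\section{The analytical setting}\label{sec:anal}

By Bernstein's theorem, $a$ is the Laplace transform of a positive measure $\nu$ on $[0,\infty)$. Hence
\[
\phi(s)=\int\frac{s}{s+\kappa}\,\nu(\dd\kappa).
\]
On $(0,\infty)$ the function $\phi$ increases and $\phi(s)/s$ decreases. For $R\ge1$ and $\re s>0$,
\begin{align}\label{eq:phi}
\phi(R)\ge cR^\rho,\qquad \re\phi(s)\ge\phi(\re s),\qquad |\phi(s)|\ge\phi(|s|)/\sqrt2 .
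\end{align}
The first bound holds because $\int_{R/2}^Rs^{\rho-1}\phi(s)^{-1}\dd s$ is bounded. The second follows from $\re\frac{\kappa}{s+\kappa}\le\frac{\kappa}{\re s+\kappa}$. The third holds because the numbers $1/(s+\kappa)$, $\kappa\ge0$, lie in one quadrant.

\begin{lem}\label{lem:symbol}
There is $\sigma_0\ge1$ such that, whenever $\re s,\re s'\ge\sigma_0$ and $R=\max(|s|,|s'|)$,
\[
c\,|s-s'|\,\frac{\phi(R)}R\le|\phi(s)-\phi(s')|\le\sqrt2\,|s-s'|\,\frac{\phi(R)}R .
\]
\end{lem}

\begin{proof}
We may assume $|s|=R$ and $\im s\ge0$. We have $\phi(s)-\phi(s')=(s-s')E$, where
\[
E=\int e^{-i\Theta(\kappa)}n(\dd\kappa),\qquad n(\dd\kappa)=\frac{\kappa\,\nu(\dd\kappa)}{|s+\kappa||s'+\kappa|},
\]
and $\Theta(\kappa)=\arg(s+\kappa)+\arg(s'+\kappa)$. Note that $\kappa\le|s'+\kappa|\le R+\kappa$ and $(R+\kappa)/\sqrt2\le|s+\kappa|\le R+\kappa$. So the total mass $N$ of $n$ satisfies
\[
c_0\,\phi(R)/R\le\phi'(R)\le N\le\sqrt2\,\phi(R)/R .
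\]
It remains to prove that $|E|\ge cN$.

Choose $\eta\in(0,1)$ with $12\eta^{c_0}\le c_0$, and let $\sigma_0=1/\eta$. Then $\eta R\ge1$, and Hypothesis \ref{hp:a}(2) gives $\phi(\eta R)\le\eta^{c_0}\phi(R)$. Therefore
\[
N_1:=n([0,\eta R])\le\nu([0,\eta R])/R\le2\phi(\eta R)/R\le N/6 .
\]
For $\kappa>\eta R$, each of the two arguments in $\Theta$ has modulus at most $\theta_0=\arctan(1/\eta)<\pi/2$.

If $\im s'\le0$, then $|\Theta|<\pi/2$ everywhere and $|\Theta|\le\theta_0$ for $\kappa>\eta R$. So $\re E\ge\frac56N\cos\theta_0$.

If $\im s'>0$, then $0\le\Theta<\pi$. Let $N_2$ be the mass of the set $\{\kappa>\eta R,\ \Theta\ge\pi/3\}$. On this set $\Theta\le2\theta_0$, so $|\im E|\ge cN_2$. Also
\[
\re E\ge\tfrac12(N-N_1-N_2)-N_1-N_2\ge\tfrac14N-\tfrac32N_2 .
\]
The two inequalities give $|E|\ge cN$.
\end{proof}

For $\mu\ge0$, $\phi+\mu$ is a complete Bernstein function, so its reciprocal is a Stieltjes function \cite[Theorem 7.3]{SSV}. This reciprocal vanishes at infinity. It is therefore the Laplace transform of a locally integrable, completely monotone function $b_\mu$. Taking Laplace transforms we see that
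\[
(a+\mu)*b_\mu=1,\qquad b_\mu+\mu\,b_0*b_\mu=b_0 .
\]
In particular $0\le b_\mu\le b_0$. Monotonicity gives $tb_\mu(t)\le e/\phi(1/t)$, and convexity gives $t|b_\mu'(t)|\le2b_\mu(t/2)$. Thus for $0<t\le T$, uniformly in $\mu$,
\begin{align}\label{eq:b}
b_\mu(t)\le Ct^{\rho-1},\qquad|b_\mu'(t)|\le Ct^{\rho-2},\qquad\int_0^Tb_\mu(s)\,\dd s\le\frac{e^T}{\phi(1)+\mu}.
\end{align}
Let $S(t)$ be the Fourier multiplier with symbol $b_{|\xi|^2}(t)$. By the identity $(a+\mu)*b_\mu=1$, for $v\in L^2(0,T;H)$ and $G\in L^1(0,T;H^{-1})$ we have
\begin{align}\label{eq:duhamel}
\cP v=G\quad\Longleftrightarrow\quad v=S*G .
\end{align}
In the same way, if $E$ is a Hilbert space and $v,\Phi v\in L^2(0,T;E)$, then
\begin{align}\label{eq:trace}
v=b_0*\Phi v\in C([0,T];E),
\end{align}
because $b_0\in L^2(0,T)$. Suppose that $O$ is open and $v,\cP v\in L^2((0,T)\times O)$. Then \eqref{eq:trace} applies with $E=H^{-2}(O)$, and gives a meaning to $v(T)$.

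We shall localize both in space and in time.

\begin{lem}\label{lem:cut}
\begin{enumerate}
\item Let $v,\cP v\in L^2((0,T)\times O)$. Let $\chi(x)$ be smooth and bounded together with its derivatives, with support at positive distance from $\R^d\setminus O$. Then $\cP(\chi v)=\chi\cP v+G$, where $G\in L^2(0,T;H)$ vanishes outside the support of $\nabla\chi$.
\item Let $\theta(t)$ be smooth, bounded and Lipschitz, and let $v\in L^2(\R_+;H)$. Then the commutator $[\Phi,\theta]v=\Phi(\theta v)-\theta\Phi v$ is given by
\begin{align}\label{eq:comm}
[\Phi,\theta]v(t)=\int_0^t|a'(t-s)|\,(\theta(t)-\theta(s))\,v(s)\,\dd s ,
\end{align}
and it belongs to $L^2(\R_+;H)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\cP(\chi v)=\chi\cP v-2\,{\rm div}(v\nabla\chi)+v\Delta\chi\in L^2(0,T;H^{-1})$. By \eqref{eq:duhamel} and the last bound in \eqref{eq:b}, $\chi v\in L^2(0,T;H^1)$. Applying this to a cutoff equal to $1$ near the support of $\chi$, we see that $G=-2\nabla\chi\cdot\nabla v-v\Delta\chi$ is square integrable.

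For smooth $v$, formula \eqref{eq:comm} follows by differentiating $a*(\theta v)-\theta\,(a*v)$. The function $|a'(t)|\min(1,t)$ is integrable on $\R_+$. So the right side of \eqref{eq:comm} is a bounded operator on $L^2(\R_+;H)$, and the formula extends by density.
\end{proof}

\section{The state equation: existence and uniqueness}\label{sec:state}

\begin{prop}\label{prop:state}
Assume Hypothesis \ref{hp:f} and let $g_j\in H$. For each input $y$ there is a unique solution $u$ of \eqref{eq:state}. Its restriction to $(0,T]$ depends only on $y|_{[0,T]}$. This restriction is a continuous function of $y\in B_n$, for the uniform norms, for all $n$ and $T$.
\end{prop}

\begin{proof}
For smooth $y$ put $I(y)=S*(g\dot y)$. Integration by parts gives
\[
I(y)(t)=S(t)gy(t)+\int_0^tS'(t-s)\,g\,(y(s)-y(t))\,\dd s .
\]
By \eqref{eq:b} and $\rho+\beta'>1$, we get $\sup_{t\le T}\|I(y)(t)\|\le C[y]_{\beta'}$. Every input is a limit of smooth ones in $C^{\beta'}([0,T])$. So $I$ extends to all inputs, with $I(y)\in C([0,T];H)$ and $\cP I(y)=g\dot y$.

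By \eqref{eq:duhamel}, equation \eqref{eq:state} is equivalent to
\[
u=S*F_0+S*f(u)+I(y).
\]
The first term is continuous for $t>0$, and it is bounded because $b_0*a=1$. In the norm $\sup_{0<t\le T}e^{-\sigma t}\|u(t)\|$, the second term has Lipschitz constant at most $L/\phi(\sigma)$. For large $\sigma$ the contraction principle gives a unique solution, which is a Lipschitz function of $y\in C^{\beta'}([0,T])$. Finally, on $B_n$ uniform convergence implies convergence in $C^{\beta'}$.
\end{proof}

This proof uses only that $f:H\to H$ is Lipschitz. When $y=W$, the same integration by parts shows that $I(W)(t)$ is the Wiener integral $\int_0^tS(t-s)g\,\dd W(s)$.

\section{Backward uniqueness in a half-space}\label{sec:bu}

We fix $T>0$ and begin with the scalar operator $\Phi$ on the domain
\[
\cD=\{w\in L^2(0,T;\bC):\ \Phi w\in L^2(0,T),\ w(T)=0\}.
\]
Without the terminal condition, the inverse of $\Phi-\phi(s_0)$ is very large when $\re s_0$ is large, because of the mode $e^{s_0t}$. By Lemma \ref{lem:symbol} there is only one such mode, and the single condition $w(T)=0$ controls it.

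\begin{lem}\label{lem:scalar}
For every $\eps>0$ there is $D>0$ with the following property. Each $z\in\bC$ lies within distance $D$ of a point $z'$ such that
\[
\|w\|\le\eps\,\|(\Phi-z')w\|\qquad\text{for all }w\in\cD .
\]
\end{lem}

\begin{proof}
Let $z'\in\bC$ and $w\in\cD$, and extend $F=(\Phi-z')w$ by zero to $t>T$. By \eqref{eq:trace}, $w$ is the unique solution on $[0,T]$ of $w=b_0*(z'w+F)$. So for all large $\sigma$,
\begin{align}\label{eq:bromwich}
w(t)=\frac1{2\pi i}\int_{\re s=\sigma}\frac{e^{st}\hat F(s)}{\phi(s)-z'}\,\dd s,\qquad0\le t\le T .
\end{align}
The integral converges absolutely, by \eqref{eq:phi} and $\rho>1/2$. The integrand tends to zero as $|\im s|\to\infty$, uniformly in vertical strips.

For the points $z'$ chosen below, $\phi-z'$ has no zero on the line $\Sigma=\{\re s=\sigma_0\}$. Let $w_0$ be the integral in \eqref{eq:bromwich} taken over $\Sigma$. By the Plancherel theorem and the Cauchy--Schwarz inequality,
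\begin{align}\label{eq:w0}
\|w_0\|\le\frac{C\|F\|}{\inf_\Sigma|\phi-z'|},\qquad
|w_0(T)|^2\le C\|F\|^2\int_\Sigma\frac{|\dd s|}{|\phi(s)-z'|^2}.
\end{align}
Constants in this proof depend only on $a$ and $T$. Let $M\ge1$ and $z\in\bC$.

\emph{First case: $|\phi(s)-z|\ge M$ whenever $\re s\ge\sigma_0$.} Take $z'=z$. Shifting the contour gives $w=w_0$, so $\|w\|\le CM^{-1}\|F\|$.

\emph{Second case: $|\phi(s_1)-z|<M$ for some $s_1$ with $\re s_1\ge\sigma_0$.} Since $\phi$ is unbounded, by continuity there is $\delta>0$ such that $s_0=s_1+\delta$ satisfies
\[
\delta\,\phi(|s_0|)/|s_0|=M .
\]
Take $z'=\phi(s_0)$. Lemma \ref{lem:symbol} gives $|z'-z|\le3M$. We also have $\phi(|s_0|)\ge M$ and $\delta\ge M/\phi(1)$.

For $s\in\Sigma$ we have $\re(s_0-s)\ge\delta$, and Lemma \ref{lem:symbol} yields
\[
|\phi(s)-z'|\ge
\begin{cases}
cM|s-s_0|/\delta&\text{if }|s|\le2|s_0|,\\
c\,\phi(|s|)&\text{if }|s|>2|s_0| .
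\end{cases}
\]
Hence
\[
\inf_\Sigma|\phi-z'|\ge cM,\qquad\int_\Sigma\frac{|\dd s|}{|\phi(s)-z'|^2}\le C\Big(\frac\delta{M^2}+1\Big).
\]
By the same lemma, $s_0$ is the only zero of $\phi-z'$ with $\re s\ge\sigma_0$, and it is simple. So $w-w_0$ is a multiple of $e^{s_0t}$. Since $w(T)=0$,
\[
w(t)=w_0(t)-w_0(T)\,e^{s_0(t-T)} .
\]
The exponential has norm at most $(2\delta)^{-1/2}$ in $L^2(0,T)$. By \eqref{eq:w0},
\[
\|w\|\le C(M^{-1}+\delta^{-1/2})\|F\|\le CM^{-1/2}\|F\| .
\]
It remains to take $M$ large and $D=3M$.
\end{proof}

\begin{cor}\label{cor:interp}
For every $\eps>0$ there is $C_\eps$ such that, for all $z\in\bC$ and all $w,w_1\in\cD$,
\[
\|w\|\le\eps\|(\Phi-z)w\|+C_\eps\big(\|w_1\|+\|w-(\Phi-z)w_1\|\big).
\]
\end{cor}

\begin{proof}
Let $z'=z+\mu$, with $|\mu|\le D$, be given by Lemma \ref{lem:scalar}. Apply the lemma to $w+\mu w_1$ and use the identity
\[
(\Phi-z')(w+\mu w_1)=(\Phi-z)w-\mu\big(w-(\Phi-z)w_1\big)-\mu^2w_1 .\qedhere
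\]
\end{proof}

The next theorem is the main analytical result of the paper.

\begin{thm}\label{thm:bu}
Assume Hypothesis \ref{hp:a}, and let $\Pi\subset\R^d$ be an open half-space. Let $v$ and $\cP v$ belong to $L^2((0,T)\times\Pi)$, with $|\cP v|\le L|v|$ almost everywhere. If $v(T)=0$ in $\Pi$, then $v=0$ in $(0,T)\times\Pi$.
\end{thm}

No condition is imposed on $\partial\Pi$, and $L$ and $T$ are arbitrary.

\begin{proof}
We may take $\Pi=\{x_1>0\}$. Suppose that $v\neq0$, and choose $\eta>0$ such that $v$ does not vanish almost everywhere on $\{x_1>3\eta\}$. Let $\chi(x_1)$ be smooth, equal to $0$ for $x_1\le\eta$ and to $1$ for $x_1\ge2\eta$. By Lemma \ref{lem:cut}, $U=\chi v$ satisfies
\[
\cP U=qU+G\quad\text{in }(0,T)\times\R^d,\qquad|q|\le L,
\]
where $G\in L^2$ is supported in $\{\eta\le x_1\le2\eta\}$. For $k\ge1$,
\begin{align}\label{eq:lower}
\|e^{kx_1}U\|\ge ce^{3\eta k},\qquad\|e^{kx_1}G\|\le Ce^{2\eta k}.
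\end{align}

\emph{First step: growth in $k$.} The heat semigroup satisfies $\|e^{kx_1}e^{\tau\Delta}h\|\le e^{k^2\tau}\|e^{kx_1}h\|$. The Laplace transform of $S$ is
\[
(\phi(s)-\Delta)^{-1}=\int_0^\infty e^{-\tau\phi(s)}e^{\tau\Delta}\,\dd\tau .
\]
By \eqref{eq:phi} and the Plancherel theorem, it follows that
\[
\|e^{-\sigma t+kx_1}S*F\|\le\frac{\|e^{-\sigma t+kx_1}F\|}{\phi(\sigma)-k^2},\qquad F\in L^2(0,T;H),
\]
whenever $k\ge0$ and $\phi(\sigma)>k^2$.

Given $k\ge1$, choose $\sigma=Ck^{2/\rho}$ so that $\phi(\sigma)\ge k^2+L+1$. Put $U_0=0$ and $U_{n+1}=S*(qU_n+G)$. The estimate with $k=0$ shows that $U_n\to U$ in $L^2$. The weighted estimate gives, by induction,
\[
\|e^{-\sigma t+kx_1}U_n\|\le\|e^{-\sigma t+kx_1}G\| .
\]
Hence $\|e^{kx_1}U\|\le e^{\sigma T}\|e^{kx_1}G\|$, and
\begin{align}\label{eq:growth}
\Lambda(k):=\log\|e^{kx_1}U\|^2\le Ck^{2/\rho},\qquad k\ge1 .
\end{align}

\emph{Second step: concentration.} Put $w=e^{kx_1}U$. Let $\bar x\ge0$ be the mean of $x_1$ under the probability density $|w|^2/\|w\|^2$. The function $\Lambda$ is smooth, and
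\[
\Lambda'(k)=2\bar x,\qquad\Lambda''(k)=4\,\|(x_1-\bar x)w\|^2/\|w\|^2 .
\]
By convexity and \eqref{eq:growth},
\[
0\le\Lambda'(k)\le\frac{\Lambda(2k)-\Lambda(k)}k\le Ck^{2/\rho-1}.
\]
So each interval $[n,2n]$ contains a point $k$ with $\Lambda''(k)\le Ck^{2/\rho-2}$. Along a sequence $k\to\infty$ we therefore have
\begin{align}\label{eq:conc}
\|(x_1-\bar x)w\|\le Ck^{1/\rho-1}\|w\|,\qquad\bar x\le Ck^3 .
\end{align}

\emph{Third step: such concentration is impossible.} Let
\[
\cP_k=e^{kx_1}\cP e^{-kx_1}=\Phi-\Delta+2k\partial_1-k^2 .
\]
Put $F=\cP_kw=qw+e^{kx_1}G$, $w^\sharp=(x_1-\bar x)w$ and $F^\sharp=(x_1-\bar x)F$. All these functions are square integrable by the first step, and
\[
\cP_kw^\sharp=F^\sharp+2(k-\partial_1)w .
\]
With $z=k^2-|\xi|^2-2ik\xi_1$, the Fourier transform gives
\[
(\Phi-z)\tilde w=\tilde F,\qquad(\Phi-z)\tilde w^\sharp=\tilde F^\sharp+2(k-i\xi_1)\tilde w .
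\]
By \eqref{eq:trace}, $w$ and $w^\sharp$ are continuous with values in $H^{-2}$. They vanish at $T$ because $v(T)=0$. Taking the Fourier transform of \eqref{eq:trace} at time $T$, we see that $\tilde w(\cdot,\xi)$ and $\tilde w^\sharp(\cdot,\xi)$ lie in $\cD$ for almost every $\xi$.

Apply Corollary \ref{cor:interp} to $\tilde w$ and $w_1=\tilde w^\sharp/(2k-2i\xi_1)$. Here
\[
\tilde w-(\Phi-z)w_1=-\tilde F^\sharp/(2k-2i\xi_1).
\]
Taking $L^2$ norms in $\xi$, we obtain
\begin{align}\label{eq:heis}
\|w\|\le\eps\|F\|+\frac{C_\eps}{2k}\big(\|w^\sharp\|+\|F^\sharp\|\big).
\end{align}
By \eqref{eq:lower} and $\bar x\le Ck^3$, the contributions of $G$ to $\|F\|$ and $\|F^\sharp\|$ are $o(\|w\|)$. Divide \eqref{eq:heis} by $\|w\|$ and use \eqref{eq:conc}. This gives
\[
1\le\eps L+CC_\eps\,k^{1/\rho-2}+o(1).
\]
Since $\rho>1/2$, the right side tends to $\eps L$. We reach a contradiction by choosing $\eps$ with $\eps L<1$.
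\end{proof}

\begin{rem}
The condition $\alpha(a)>1/2$ is imposed in \cite{M} to make the stochastic convolution well defined. Here it also makes the exponent in \eqref{eq:growth} smaller than $4$, which is the conjugate of Meshkov's exponent $4/3$ in elliptic unique continuation at infinity \cite{Me}. We do not know whether Theorem \ref{thm:bu} holds for $\alpha(a)\le1/2$.
\end{rem}

\section{Unique continuation}\label{sec:uc}

We need a classical elliptic Carleman estimate. We include the proof in order to check that it is uniform in the spectral parameter. Put $p(x)=1/|x|$.

\begin{lem}\label{lem:carleman}
Let $Q$ be a compact subset of $\R^d\setminus\{0\}$. There are $c,\tau_0>0$ such that
\[
c\,\tau^{3/2}\|e^{\tau p}h\|\le\|e^{\tau p}(z-\Delta)h\|
\]
for all $\tau\ge\tau_0$, all $z$ with $\re z\ge0$, and all $h\in H^2$ supported in $Q$.
\end{lem}

\begin{proof}
After enlarging $Q$ we may assume that $h$ is smooth. With $w=e^{\tau p}h$ we have $e^{\tau p}(z-\Delta)h=M_1w+M_2w$, where
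\[
M_1=-\Delta-\tau^2|\nabla p|^2+\re z,\qquad M_2=2\tau\nabla p\cdot\nabla+\tau\Delta p+i\im z .
\]
The operator $M_1$ is symmetric and $M_2$ is antisymmetric. Their commutator does not involve $z$, and $2\re\langle M_1w,M_2w\rangle$ equals
\[
\int\Big(4\tau\,\nabla^2p(\nabla w,\nabla\bar w)+4\tau^3\,\nabla^2p(\nabla p,\nabla p)|w|^2-\tau(\Delta^2p)|w|^2\Big)\dd x .
\]
We have $\nabla^2p\ge-|x|^{-3}$, $|\nabla p|^2=|x|^{-4}$ and $\nabla^2p(\nabla p,\nabla p)=2|x|^{-7}$. Pairing $M_1w$ with $|x|^{-3}w$ and using $\re z\ge0$, we get
\[
\int|x|^{-3}|\nabla w|^2\,\dd x\le C\|M_1w\|\|w\|+\tau^2\int|x|^{-7}|w|^2\,\dd x+C\|w\|^2 .
\]
Therefore $\|M_1w+M_2w\|^2$ is at least
\[
\|M_1w\|^2-C\tau\|M_1w\|\|w\|+4\tau^3\int|x|^{-7}|w|^2\,\dd x-C\tau\|w\|^2 .
\]
For large $\tau$ this is at least $c\tau^3\|w\|^2$.
\end{proof}

Suppose now that $U$ and $\cP U$ belong to $L^2(\R_+;H)$, and that $U(t)$ is supported in $Q$. We apply the lemma to $\hat U(s)$ with $z=\phi(s)$, integrate over $\re s=\sigma$, and let $\sigma\downarrow0$. This gives
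\begin{align}\label{eq:carleman}
c\,\tau^{3/2}\|e^{\tau p}U\|\le\|e^{\tau p}\cP U\|,\qquad\tau\ge\tau_0 .
\end{align}

\begin{prop}\label{prop:uc}
Let $O\subset\R^d$ be open and connected. Let $v$ and $\cP v$ belong to $L^2((0,T)\times O)$, with $|\cP v|\le L|v|$. If $v=0$ on $(0,T)\times O'$ for a nonempty open set $O'\subset O$, then $v=0$.
\end{prop}

\begin{proof}
By connectedness and translation, it is enough to prove the following. If $\{|x|<R_3\}\subset O$ and $v=0$ for $|x|<R_0$, where $0<R_0<R_3$, then $v=0$ for $|x|<R_3$.

Take $R_0<R_1<R_2<R_3$ and $0<t_1<t_2<T$. Let $\chi\in C_c^\infty(\{|x|<R_3\})$ be equal to $1$ for $|x|\le R_2$. Let $\theta(t)$ be smooth, equal to $1$ for $t\le t_2$, and supported in $(-\infty,T)$. Extend $v$ by zero to $t>T$ and put $U=\theta\chi v$. By Lemma \ref{lem:cut},
\[
\cP U=qU+G_1+G_2\quad\text{in }\R_+\times\R^d,\qquad|q|\le L .
\]
All these functions are square integrable and supported in $\{R_0\le|x|\le R_3\}$. Moreover $G_1$ vanishes for $|x|<R_2$, and $G_2=[\Phi,\theta](\chi v)$ vanishes for $t<t_2$.

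Let $\theta_1(t)$ be smooth and nondecreasing, equal to $0$ for $t\le t_1$ and to $1/R_0$ for $t\ge t_2$. Put $\vartheta=e^{-\tau\theta_1}$. For $s\le t$ and $\tau\ge1$,
\[
0\le\vartheta(s)-\vartheta(t)\le C\tau\min(1,t-s)\,\vartheta(s).
\]
So \eqref{eq:comm} gives $\|e^{\tau p}[\Phi,\vartheta]U\|\le C\tau\|e^{\tau p}\vartheta U\|$. Applying \eqref{eq:carleman} to $\vartheta U$, we find
\[
c\,\tau^{3/2}\|e^{\tau p}\vartheta U\|\le(L+C\tau)\|e^{\tau p}\vartheta U\|+e^{\tau/R_2}\|G_1\|+\|G_2\| .
\]
For large $\tau$ the first term on the right is absorbed. Hence the $L^2$ norm of $v$ on $\{t<t_1,\ |x|<R_1\}$ is at most $Ce^{\tau/R_2-\tau/R_1}$, which tends to $0$ as $\tau\to\infty$. Finally let $t_1\uparrow T$ and $R_1\uparrow R_3$.
\end{proof}

\section{The Markov property}\label{sec:markov}

The preceding results bring us up to the boundary of $K$. The sharp edges allow us to go inside.

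\begin{lem}\label{lem:edge}
Assume Hypothesis \ref{hp:g}(1). For every $M>0$ there is $z_M>0$ with the following property. Suppose that $\re z\ge z_M$, that $v\in H^2$ vanishes outside $K$, and that $(z-\Delta)v=F+gc$ for some $c\in\bC^m$. Then $M\|v\|\le\|F\|$.
\end{lem}

\begin{proof}
Otherwise there are $z_n,v_n,F_n,c_n$ as in the statement with $\re z_n\to\infty$, $\|v_n\|=1$ and $\|F_n\|\le M$. Since $\Delta v_n$ vanishes outside $K$,
\[
\langle g_j,\Delta v_n\rangle=\langle h_j,\Delta v_n\rangle=\langle\Delta h_j,v_n\rangle .
\]
The $g_j$ are linearly independent, so $|\langle gc_n,\Delta v_n\rangle|\le C\|gc_n\|$.

Pairing the equation with $gc_n$ gives $\|gc_n\|\le C|z_n|$. Pairing it with $-\Delta v_n$ then gives
\[
\big|\,z_n\|\nabla v_n\|^2+\|\Delta v_n\|^2\big|\le M\|\Delta v_n\|+C|z_n| .
\]
As $\re z_n\ge0$, it follows that $|z_n|\|\nabla v_n\|^2+\|\Delta v_n\|^2\le C|z_n|$. Thus $v_n$ is bounded in $H^1$, and
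\[
v_n-gc_n/z_n=(\Delta v_n+F_n)/z_n\to0\quad\text{in }H .
\]
Along a subsequence $c_n/z_n\to c$. Then $\|gc\|=1$ and $gc\in H^1$. The real or the imaginary part of $c$ contradicts Hypothesis \ref{hp:g}(1).
\end{proof}

\begin{thm}\label{thm:inj}
Assume Hypotheses \ref{hp:a}, \ref{hp:f} and \ref{hp:g}. Let $u_1,u_2$ be the solutions with the same history $u_0$ and with inputs $y_1,y_2$. If $u_1(T)=u_2(T)$ on $\cO$ for some $T>0$, then $y_1=y_2$ on $[0,T]$ and $u_1=u_2$ on $(0,T]$.
\end{thm}

\begin{proof}
Put $v=u_1-u_2$ and $y=y_1-y_2$. Then $\cP v=qv+g\dot y$ with $|q|\le L$. Each component of $\R^d\setminus K$ contains a half-space on which $v(T)=0$. By Theorem \ref{thm:bu} and Proposition \ref{prop:uc}, $v=0$ on $(0,T)\times(\R^d\setminus K)$.

Let $t_2<T$, take $\theta$ as in the proof of Proposition \ref{prop:uc}, and put $U=\theta v$. Then
\[
\cP U=F+g\,\theta\dot y,\qquad F=qU+G_2,
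\]
where $G_2\in L^2(\R_+;H)$ vanishes for $t<t_2$. The distribution $\theta\dot y$ has compact support. Denoting its Laplace transform by $c(s)$, we get
\[
(\phi(s)-\Delta)\hat U(s)=\hat F(s)+gc(s),\qquad\re s>0 .
\]
The function $\hat U(s)$ lies in $H^2$ and vanishes outside $K$. We apply Lemma \ref{lem:edge} with $M=L+1$ on the line $\re s=\sigma$. For large $\sigma$, \eqref{eq:phi} and the Plancherel theorem give
\[
(L+1)\|e^{-\sigma t}U\|\le\|e^{-\sigma t}F\|\le L\|e^{-\sigma t}U\|+e^{-\sigma t_2}\|G_2\| .
\]
Letting $\sigma\to\infty$ we find that $U=0$ for $t<t_2$. As $t_2$ is arbitrary, $v=0$ on $(0,T]$. Then $g\dot y=0$ on $(0,T)$, and so $y=0$ on $[0,T]$.
\end{proof}

We shall use the following elementary fact. Suppose that an injective map is defined on a countable union of compact metric sets, and is continuous on each of them. Then its image is $\sigma$-compact and its inverse is Borel, since the inverse is continuous on each compact image.

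To obtain a time-homogeneous description, suppose that $f(0)=0$. Then $u=0$ is the solution with zero history and zero input. Write $u^0(t;y)$ for the solution with zero history and input $y$, and define
\[
\cR_n=\{u^0(n;y):y\in B_n\},\qquad\cR=\bigcup_n\cR_n\subset H .
\]
Delaying an input delays the solution. So the compact sets $\cR_n$ increase, and $\cR$ is the set of all profiles reachable from rest.

To $\bu=u^0(T;y)\in\cR$ we attach the history $s\mapsto u^0(T+s;y)$, $s<0$. It depends only on $\bu|_\cO$. Indeed, if two such representations agree on $\cO$, we delay the shorter one and apply Theorem \ref{thm:inj}. In particular, $\bu\mapsto\bu|_\cO$ is injective on $\cR$ and has a Borel inverse. We denote by $u(t;\bu,y)$ the solution with this history and with input $y$, and we put $u(0;\bu,y)=\bu$.

\begin{thm}\label{thm:markov}
Assume Hypotheses \ref{hp:a}, \ref{hp:f} and \ref{hp:g}.
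\begin{enumerate}
\item For every history $u_0$ there is a Borel map $\Psi:(0,\infty)\times L^2(\cO)\to C(\R_+;\R^m)$ such that, for every input $y$ and every $t>0$,
\begin{align}\label{eq:Psi}
y(\cdot\wedge t)=\Psi\big(t,u(t)|_\cO\big).
\end{align}
If $y=W$, then $\sigma(u(t)|_\cO)=\sigma(W(s):s\le t)$ up to null sets. Both $u$ and $u|_\cO$ are Markov processes with respect to the filtration of $W$.
\item If $f(0)=0$, the processes $u(\cdot\,;\bu,W)$, $\bu\in\cR$, form a time-homogeneous Markov family on $\cR$. Its transition semigroup on bounded Borel functions is
\[
P_t[\varphi](\bu)=\bE\,\varphi(u(t;\bu,W)).
\]
\end{enumerate}
\end{thm}

\begin{proof}
The map $(t,y(\cdot\wedge t))\mapsto(t,u(t)|_\cO)$ is injective by Theorem \ref{thm:inj}. By Proposition \ref{prop:state} it is continuous on each compact set
\[
\{(t,y(\cdot\wedge t)):\ 1/n\le t\le n,\ y\in B_n\}.
\]
This gives \eqref{eq:Psi} and the equality of $\sigma$-algebras. Conditioning on the past up to time $t$ is therefore the same as conditioning on $u(t)$, or on $u(t)|_\cO$.

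Now let $f(0)=0$. Let $\bu=u^0(n;y_0)$, and let $y_1$ be the input $y_0|_{[0,n]}$ followed by the increments of $y$. By uniqueness, $u(t;\bu,y)=u^0(n+t;y_1)$. Hence $u(t;\bu,y)\in\cR$, and the history attached to this profile is the actual past of the solution. Thus
\begin{align}\label{eq:flow}
u(t+s;\bu,y)=u\big(s;\,u(t;\bu,y),\,y(t+\cdot)-y(t)\big).
\end{align}
The map $\bu\mapsto y_0$ is continuous from $\cR_n$ to $B_n$. So $u(t;\bu,y)$ is continuous on $[0,n]\times\cR_n\times B_n$ for each $n$, and it is jointly Borel. The claim follows from \eqref{eq:flow} and the independence of the increments of $W$.
\end{proof}

The memory term has not disappeared: it has become a function of the present profile. The next example shows that this depends on the actuators. If $K$ is a large closed ball and $\cO=\R^d$, the example satisfies all of Hypothesis \ref{hp:g} except the condition $gc\notin H^1$.

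\begin{prop}\label{prop:counter}
Let $f=0$, $u_0=0$ and $m=2$. Let $g_1=h$ and $g_2=\Delta h$, where $0\ne h\in C_c^\infty(\R^d)$. Then the solution $u$ with input $W$ is not a Markov process with respect to its own filtration.
\end{prop}

\begin{proof}
The functions $g_1,g_2$ are linearly independent, and $gW=a*u-1*\Delta u$. So $u$ and $W$ generate the same filtration.

Fix $T>0$ and a nonzero $w\in C_c^\infty(0,T)$ with $w\ge0$. Let $y$ be the input with $\dot y=\mathbf 1_{[0,T]}(\Phi w,-w)$, and let $v=S*(g\dot y)$. On $(0,T)$ we have $g\dot y=\cP(wh)$. So $v=wh$ there, and $v(T)=0$.

If $v$ vanished for all $t>T$, then for such $t$ we would have
\[
0=\cP v(t)=h\int_0^Ta'(t-s)w(s)\,\dd s .
\]
This is impossible because $a'<0$. Hence $v(t)\neq0$ for some $t>T$.

Let $X=\int_0^T\dot y\cdot\dd W$. The It\^o isometry gives $\bE[Xu(s)]=v(s)$ for all $s$. So the centred Gaussian variable $X$ is independent of $u(T)$. If $u$ were Markov, we would get
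\[
v(t)=\bE[Xu(t)]=\bE\big[X\,\bE[u(t)\mid u(T)]\big]=0,
\]
which is a contradiction.
\end{proof}

\begin{rem}
The spatial domain matters too. On a bounded domain with Neumann conditions, take a fractional kernel, $f=0$, $u_0=0$ and a single constant actuator. The solution is then constant in space and solves a scalar Volterra equation. By \cite[Theorem 1.1]{FGW} it is not Markov.
\end{rem}

\section{The backward equation on an infinite horizon}\label{sec:bsde}

From now on we assume Hypotheses \ref{hp:a}--\ref{hp:l}. The Hamiltonian
\[
\psi(\bu,z)=\min_{\gamma\in\cU}\{\ell(\bu,\gamma)+z\cdot r(\bu,\gamma)\},\qquad\bu\in H,\ z\in\R^m,
\]
is continuous and uniformly Lipschitz in $z$, and $|\psi(\bu,0)|\le\sup|\ell|$. By the measurable selection theorem there is a Borel minimizer $\Gamma:H\times\R^m\to\cU$.

In this section $y$ is the coordinate process under Wiener measure, and $(\cF_t)$ is its augmented filtration. Given a progressive $H$-valued process $u$, consider
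\begin{align}\label{eq:bsde}
Y(t)=Y(T)+\int_t^T\big(\psi(u(s),Z(s))-\lambda Y(s)\big)\dd s-\int_t^TZ(s)\cdot\dd y(s)
\end{align}
for $0\le t\le T<\infty$. We quote the following result of Briand and Hu \cite{BH} and Royer \cite{Ro}; see also \cite{HT}.

\begin{prop}\label{prop:bsde}
Equation \eqref{eq:bsde} has a unique adapted solution such that $Y$ is continuous and bounded and $\bE\int_0^T|Z|^2\dd t<\infty$ for all $T$. If $Y^n$ denotes the solution on $[0,n]$ with $Y^n(n)=0$, then
\[
|Y(t)|\le\lambda^{-1}\sup|\ell|,\qquad|Y(t)-Y^n(t)|\le\lambda^{-1}\sup|\ell|\,e^{-\lambda(n-t)} .
\]
\end{prop}

The second bound, the usual $L^2$ estimate on $[0,n]$ and dominated convergence give a stability property. If $u_i(s)\to u(s)$ almost surely for every $s$, then the corresponding solutions satisfy $Y_i(t)\to Y(t)$ in $L^2$.

When $f(0)=0$, we solve \eqref{eq:bsde} with $u=u(\cdot\,;\bu,y)$ and define $V(\bu)=Y(0)$ for $\bu\in\cR$. By stability, $V$ is continuous on each $\cR_n$. It is therefore a bounded Borel function. We also set
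\[
\nabla^gV(\bu)=\lim_{n\to\infty}n\,\bE\big[V(u(1/n;\bu,y))\,y(1/n)\big]
\]
where the limit exists, and $\nabla^gV(\bu)=0$ elsewhere. This Borel function takes the place of the derivative along the noise directions used in \cite{M}.

\begin{prop}\label{prop:hjb}
Let $f(0)=0$, $\bu\in\cR$ and $u=u(\cdot\,;\bu,y)$. Then $Y(t)=V(u(t))$ almost surely for every $t$, and $Z(t)=\nabla^gV(u(t))$ almost surely for almost every $t$. Consequently $V$ satisfies the stationary Hamilton--Jacobi--Bellman equation on $\cR\subset H$ in the mild form
\begin{align}\label{eq:HJB}\tag{HJB}
V=e^{-\lambda T}P_T[V]+\int_0^Te^{-\lambda t}P_t\big[\psi(\cdot,\nabla^gV)\big]\dd t,\qquad T>0 .
\end{align}
\end{prop}

\begin{proof}
Fix $t$. Let $\bu'$ be an $\cF_t$-measurable random element of $\cR$. Solve \eqref{eq:bsde} on $[t,\infty)$ with the process $s\mapsto u(s-t;\bu',y(t+\cdot)-y(t))$. We claim that the value of the solution at time $t$ is $V(\bu')$.

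If $\bu'$ takes finitely many values, this follows from uniqueness. In general we approximate $\bu'$ by simple variables $\bu_i'$. On the event $\{\bu'\in\cR_n\setminus\cR_{n-1}\}$ with $n\le i$, let $\bu_i'$ be a nearest point in a finite $1/i$-net of $\cR_n$. Elsewhere let $\bu'_i=0$. For each outcome, $\bu_i'\to\bu'$ within one set $\cR_n$. The claim follows from stability and from the continuity of $V$ and $u$ on $\cR_n$. Taking $\bu'=u(t)$ and using \eqref{eq:flow}, we get $Y(t)=V(u(t))$.

Put $\delta_ny=y(t+1/n)-y(t)$. By \eqref{eq:flow}, the $n$-th term in the definition of $\nabla^gV$, evaluated at $u(t)$, is $n\,\bE[Y(t+1/n)\delta_ny\mid\cF_t]$. By \eqref{eq:bsde} this equals
\[
\bE\Big[\,n\int_t^{t+1/n}Z\,\dd s-\delta_ny\;n\int_t^{t+1/n}\big(\psi(u,Z)-\lambda Y\big)\dd s\ \Big|\ \cF_t\Big].
\]
For almost every $t$, the expression in brackets converges almost surely to $Z(t)$, by the Lebesgue differentiation theorem. It is bounded by
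\[
C(1+Z^*(t))\Big(1+\sup_{s\le1}|y(t+s)-y(t)|\Big),\qquad Z^*(t)=\sup_nn\int_t^{t+1/n}|Z|\,\dd s .
\]
By the Hardy--Littlewood maximal inequality, $\bE Z^*(t)^2<\infty$ for almost every $t$. Dominated convergence for conditional expectations now gives $\nabla^gV(u(t))=Z(t)$.

Finally, \eqref{eq:HJB} follows by applying the It\^o formula to $e^{-\lambda t}Y(t)$ and taking expectations.
\end{proof}

\section{Synthesis of the optimal control}\label{sec:control}

We use the weak formulation. An \emph{admissible control system} consists of a filtered probability space satisfying the usual conditions, a Wiener process $W$, a progressive $\cU$-valued process $\gamma$, and an adapted input $y$ such that
\[
y(t)=W(t)+\int_0^tr(u(s),\gamma(s))\,\dd s .
\]
Here $u$ is the solution with history $u_0$ and input $y$. The control may therefore use the whole past, and any additional randomness. Its cost is \eqref{eq:cost}.

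\begin{thm}\label{thm:control}
Assume Hypotheses \ref{hp:a}--\ref{hp:l}, and let $\lambda>0$.
\begin{enumerate}
\item For every history $u_0$ there is a Borel map $\Gamma^*:(0,\infty)\times L^2(\cO)\to\cU$ with the following property. The closed loop equation with
\[
\gamma(t)=\Gamma^*\big(t,u(t)|_\cO\big)
\]
has a weak solution, which is unique in law and is optimal among all admissible control systems.
\item If $f(0)=0$, there is a Borel map $\Gamma^*:L^2(\cO)\to\cU$ such that the same holds for
\[
\gamma(t)=\Gamma^*\big(u(t)|_\cO\big),
\]
for every initial state $\bu\in\cR$ with its attached history. The optimal cost is $V(\bu)$.
\item In addition to $f(0)=0$, suppose that $\cU$ is a convex subset of a Euclidean space and that $r$ is Lipschitz. Let $(e_i)$ be an orthonormal basis of $L^2(\cO)$. For every $\bu\in\cR$ and $\eps>0$ there are $N$ and a Lipschitz map $\Gamma_N:\R^N\to\cU$ such that the closed loop equation with
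\[
\gamma(t)=\Gamma_N\big(\langle u(t),e_1\rangle,\dots,\langle u(t),e_N\rangle\big)
\]
has a unique strong solution, whose cost is at most $V(\bu)+\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{First step: the fundamental relation.} Let $(Y,Z)$ solve \eqref{eq:bsde} on Wiener space, where $u$ is the solution with history $u_0$. We choose versions of $Y(t)$ and $Z(t)$ that are Borel functions of $(t,y(\cdot\wedge t))$. They can then be evaluated on the input of any admissible system.

Fix such a system and $T>0$. Since $r$ is bounded, the Girsanov theorem provides an equivalent measure $\mathbb Q$ under which $y$ is a Wiener process on $[0,T]$. Under $\mathbb Q$, and hence under the original measure $\PP$,
\[
e^{-\lambda T}Y(T)-Y(0)=\int_0^Te^{-\lambda t}\big(Z\cdot\dd y-\psi(u,Z)\,\dd t\big).
\]
The density $\dd\PP/\dd\mathbb Q$ is square integrable under $\mathbb Q$. So $\bE(\int_0^T|Z|^2\dd t)^{1/2}<\infty$, and the integral against $W$ has mean zero. Substitute $\dd y=\dd W+r\,\dd t$, take expectations, and let $T\to\infty$. We obtain
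\begin{align}\label{eq:fund}
\bJ(u_0,\gamma)=Y(0)+\bE\int_0^\infty e^{-\lambda t}\big(\ell(u,\gamma)+Z\cdot r(u,\gamma)-\psi(u,Z)\big)\dd t .
\end{align}
The integrand is nonnegative, and it vanishes when $\gamma=\Gamma(u,Z)$.

\emph{Second step: the feedback.} The quantity $\Gamma(u(t),Z(t))$ is a Borel function of $(t,y(\cdot\wedge t))$. Composing it with the map $\Psi$ of \eqref{eq:Psi}, we write it as $\Gamma^*(t,u(t)|_\cO)$. The closed loop equation is
\[
\dd y(t)=r\big(u(t),\Gamma^*(t,u(t)|_\cO)\big)\dd t+\dd W(t).
\]
This is an equation in $\R^m$ with a bounded nonanticipating drift. By the Girsanov theorem it has a weak solution, which is unique in law. By \eqref{eq:fund} this solution is optimal. This proves part 1.

For part 2, Proposition \ref{prop:hjb} allows us to take $Z(t)=\nabla^gV(u(t))$. We define
\[
\Gamma^*(\bu|_\cO)=\Gamma(\bu,\nabla^gV(\bu)),\qquad\bu\in\cR,
\]
and extend $\Gamma^*$ by a constant to the rest of $L^2(\cO)$. This map is Borel, because restriction to $\cO$ has a Borel inverse on $\cR$. It does not depend on the initial state, and the argument above applies.

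\emph{Third step: finitely many measurements.} Work under Wiener measure, with $u=u(\cdot\,;\bu,y)$. Define a finite measure on $L^2(\cO)$ by
\[
\mu(A)=\bE\int_0^\infty e^{-\lambda t}\mathbf 1_A(u(t)|_\cO)\,\dd t .
\]
Bounded Lipschitz functions of finitely many coordinates are dense in $L^1(\mu)$. Composing with the metric projection onto $\cU$, we obtain $\cU$-valued functions $\Gamma^{(i)}$ of this kind which converge to $\Gamma^*$ $\mu$-almost everywhere. For each of them the closed loop equation has a Lipschitz nonlinearity on $H$. So it has a unique strong solution, by the proof of Proposition \ref{prop:state}.

Put $\gamma_i(t)=\Gamma^{(i)}(u(t)|_\cO)$. By the Girsanov theorem, the cost of this feedback is
\[
\int_0^\infty e^{-\lambda t}\,\bE\big[D_i(t)\,\ell(u(t),\gamma_i(t))\big]\dd t,
\]
where $D_i$ is the stochastic exponential of $\int r(u,\gamma_i)\cdot\dd y$. We have $\gamma_i(t)\to\Gamma^*(u(t)|_\cO)$ for almost every $(t,y)$. Since $r$ is bounded and continuous, $D_i(t)$ is bounded in $L^2$ and converges in probability to the density associated with $\Gamma^*$. By dominated convergence, the costs tend to $V(\bu)$.
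\end{proof}

\begin{rem}
The optimal feedback is only shown to be Borel, and the proof gives no bound on $N$ in terms of $\eps$. Such a bound would call for a quantitative form of Theorem \ref{thm:inj}, which we have not obtained.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BBCF} L.A. Bianchi, S. Bonaccorsi, O. Ca\~nadas, M. Friesen, Limit theorems for stochastic Volterra processes, arXiv:2509.08466.

\bibitem{BdF} G. Bolli, F. de Feo, Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators, arXiv:2602.17578.

\bibitem{BCM} S. Bonaccorsi, F. Confortola, E. Mastrogiacomo, Optimal control for stochastic Volterra equations with completely monotone kernels, SIAM J. Control Optim. 50 (2012).

\bibitem{BD} S. Bonaccorsi, G. Desch, Volterra equations in Banach spaces with completely monotone kernels, NoDEA Nonlinear Differential Equations Appl. 20 (2013).

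\bibitem{BH} Ph. Briand, Y. Hu, Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs, J. Funct. Anal. 155 (1998).

\bibitem{CMY} S.E. Chorfi, L. Maniar, M. Yamamoto, Logarithmic convexity of non-symmetric time-fractional diffusion equations, arXiv:2404.14046.

\bibitem{CM} F. Confortola, E. Mastrogiacomo, Feedback optimal control for stochastic Volterra equations with completely monotone kernels, Math. Control Relat. Fields 5 (2015).

\bibitem{DM} W. Desch, R.K. Miller, Exponential stabilization of Volterra integral equations with singular kernels, J. Integral Equations Appl. 1 (1988).

\bibitem{ESS} L. Escauriaza, G. Seregin, V. \v Sver\'ak, Backward uniqueness for the heat operator in a half-space, St. Petersburg Math. J. 15 (2004).

\bibitem{FGW} M. Friesen, S. Gerhold, K. Wiedermann, Failure of the Markov property for stochastic Volterra equations, arXiv:2512.08926.

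\bibitem{FT} M. Fuhrman, G. Tessitore, Infinite horizon backward stochastic differential equations and elliptic equations in Hilbert spaces, Ann. Probab. 32 (2004).

\bibitem{HT} Y. Hu, G. Tessitore, BSDE on an infinite horizon and elliptic PDEs in infinite dimension, NoDEA Nonlinear Differential Equations Appl. 14 (2007).

\bibitem{KPV} C.E. Kenig, G. Ponce, L. Vega, On unique continuation for nonlinear Schr\"odinger equations, Comm. Pure Appl. Math. 56 (2003).

\bibitem{KSXY} Y. Kian, E. Soccorsi, Q. Xue, M. Yamamoto, Identification of time-varying source term in time-fractional diffusion equations, arXiv:1911.09951.

\bibitem{LN1} C.-L. Lin, G. Nakamura, Unique continuation property for anomalous slow diffusion equation, Comm. Partial Differential Equations 41 (2016).

\bibitem{LN2} C.-L. Lin, G. Nakamura, Unique continuation property for multi-terms time fractional diffusion equations, Math. Ann. 373 (2019).

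\bibitem{M} E. Mastrogiacomo, Infinite horizon stochastic optimal control for Volterra equations with completely monotone kernels, arXiv preprint, January 2014.

\bibitem{Me} V.Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, Math. USSR Sb. 72 (1992).

\bibitem{Ro} M. Royer, BSDEs with a random terminal time driven by a monotone generator and their links with PDEs, Stoch. Stoch. Rep. 76 (2004).

\bibitem{SY} K. Sakamoto, M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems, J. Math. Anal. Appl. 382 (2011).

\bibitem{SSV} R.L. Schilling, R. Song, Z. Vondra\v cek, Bernstein Functions: Theory and Applications, second edition, De Gruyter, 2012.

\bibitem{Wo} T.H. Wolff, A property of measures in $\R^N$ and an application to unique continuation, Geom. Funct. Anal. 2 (1992).

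\bibitem{WYZ} X. Wu, J. Yang, Z. Zhou, Numerical reconstruction and analysis of backward semilinear subdiffusion problems, arXiv:2505.03625.

\end{thebibliography}

\end{document}
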